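# Estimating the Direction of Inefficiency without Estimating the Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directional distance functions measure inefficiency along a direction that, in non-parametric work, the analyst must supply. This paper treats the direction as an unknown parameter. Observations are modeled as efficient plans displaced by independent inefficiency along one or several directions, and by independent noise in all inputs and outputs. The technology is any closed set. Efficient plans and noise have all exponential moments, and the noise may be, for example, normal or elliptical with unknown distribution.

When inefficiency is light-tailed (e.g., bounded, half-normal or truncated normal), we show that the directions and the distributions of inefficiency are identified. Given their number, the directions can be estimated at rate $\sqrt n$, with a normal limit, in every dimension. The estimator uses complex zeros of the Laplace transform of inefficiency and never estimates the frontier.

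We also prove a converse. Take one direction, non-singular normal noise, a bounded non-analytic frontier, and an inefficiency density with exponential tail rate $\lambda$. Then the rate $\sqrt n$ is attainable locally uniformly if some zero has real part above $-\lambda/2$, and is not if the real parts of all zeros stay a positive distance below $-\lambda/2$. Finally, in a smooth, compactly supported, noise-free model with one direction and simple zeros, a refinement of the estimator comes arbitrarily close to the efficiency bound for a known frontier.

**Keywords:** directional distances, choice of direction, stochastic frontiers, data envelopment analysis, errors in variables, semiparametric efficiency.

***JEL* Classification:** Primary C14; secondary C13, D24.

## 1 Introduction

The directional distance function of Chambers et al. (1998) measures how far a production unit could move, along a given direction, before leaving the production set. Simar, Vanhems and Wilson (2011) develop asymptotic theory and bootstrap methods for its data envelopment analysis (DEA) estimator when the direction is fixed. They also observe that common ways of fixing it are unsatisfactory. A vector of ones is arbitrary, and the direction of shortest distance changes with the units of measurement. The choice matters, since efficiency scores and rankings depend on it. With noisy data, so does the fitted technology (Layer et al., 2020).

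Many selection rules have since been proposed; see Färe et al. (2013), Zofío et al. (2013), Daraio and Simar (2016), and the survey by Wang et al. (2019). These rules define a direction through a criterion chosen by the analyst. One may ask instead along which direction firms actually fall short of best practice, and whether quantity data can reveal it. Directions and orientations have been estimated in parametric models (Kumbhakar et al., 2007; Atkinson and Tsionas, 2016). To our knowledge, no estimator with a known rate of convergence is available when the technology is non-parametric.

One would expect any such estimator to converge slowly. With $r$ inputs and outputs, DEA estimates a smooth, curved frontier at rate $n^{2/(r+1)}$. With normal noise, non-parametric frontier estimators typically have logarithmic rates (e.g., Kneip et al., 2015).

This paper shows that the direction can escape both difficulties. We assume that inefficiency is independent of the efficient plan that it displaces, and we allow noise in every variable. Under the tail and noise conditions of Section 3, the results are as follows.

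1. If inefficiency is light-tailed, then the number of directions, the directions themselves, and the distribution of inefficiency along each are identified. No convexity, smoothness, prices or instruments are needed (Theorem 3.1).
2. The directions have an explicit $\sqrt n$-consistent, asymptotically normal estimator in every dimension. It requires a zero of the Laplace transform of inefficiency in a certain half-plane, and light tails guarantee one (Theorem 4.1).
3. For exponential tails, normal noise and a non-analytic frontier, such a zero is also necessary, apart from a borderline case. In this setting the rate $\sqrt n$ is attainable under half-normal inefficiency and unattainable under exponential inefficiency (Theorem 4.2).
4. In a smooth, compactly supported, noise-free model with simple zeros, knowing the frontier would not lower the infimum of attainable asymptotic variances (Theorem 4.3).

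A simple case conveys the idea. Suppose inefficiency is uniform on $[0,1]$. On each line parallel to the true direction, a firm's position modulo one is then uniform, wherever the frontier crosses that line. Adding independent noise does not change this. We therefore have a moment condition that involves the direction and is free of the frontier. Complex zeros of the Laplace transform supply such conditions for general distributions. Efficiency of the underlying plans, together with the condition on the noise, prevents them from holding in a wrong direction.

Section 2 fixes notation and reviews related work. Section 3 presents the model, its identification and the estimator. Section 4 contains the asymptotic results, and Section 5 uses them for inference. Examples are given in Section 6 and conclusions in Section 7. One proof is deferred to the Appendix.

## 2 Directional Distances and the Choice of Direction

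Collect $p$ inputs $x$ and $q$ outputs $y$ in the netput vector $w=(-x',y')'\in\mathbb R^r$, where $r=p+q\ge2$. Let $\Psi\subset\mathbb R^r$ be a closed production set. The directional distance is
$$
\delta(w\mid d,\Psi)=\sup\{t\mid w+td\in\Psi\}. \tag{2.1}
$$
Write $\mathbf 1$ for the vector of ones, and put $\mathbb A=\{e\mid \mathbf 1'e=1\}$ and $\mathcal Z=\{z\mid \mathbf 1'z=0\}$. The admissible directions form a known compact set $\mathbb D$ of non-negative vectors in $\mathbb A$. The efficient frontier is the Borel set
$$
\Psi^\partial=\{w\in\Psi\mid \delta(w\mid e,\Psi)=0\ \text{ for all } e\in\mathbb D\}. \tag{2.2}
$$
If $\mathbb D$ is the whole unit simplex, $\Psi^\partial$ is the set of undominated plans. If all directions in $\mathbb D$ are strictly positive and $\Psi$ is freely disposable, it is the boundary of $\Psi$.

Since convexity is not assumed, positive data may be replaced by their logarithms. The radial input, radial output and hyperbolic orientations then become the directions proportional to $(\mathbf 1_p,0)$, $(0,\mathbf 1_q)$ and $(\mathbf 1_p,\mathbf 1_q)$.

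For $e\in\mathbb A$ we use the coordinates
$$
u=\mathbf 1'w,\qquad P_ew=w-ue\in\mathcal Z. \tag{2.3}
$$
Here $P_ew$ labels the line through $w$ with direction $e$, and $u$ is the position on that line. This is an oblique version of the rotation used by Simar, Vanhems and Wilson (2011), chosen so that $u$ does not depend on $e$.

Some restriction is needed before data can single out a direction. With a freely disposable technology, any feasible plan can be written as a boundary point minus a multiple of any strictly positive direction. Our restriction is independence. Models that displace frontier points along a direction specified by the analyst appear in Kuosmanen and Johnson (2017) and Simar and Wilson (2023).

The methods below have several antecedents. Non-normality identifies directions in linear latent variable models (Reiersøl, 1950; Kagan et al., 1973). Independence of residuals is used to choose between two given regression directions by Hoyer et al. (2009) and Zhang and Hyvärinen (2009). Lane and Bates (1987) separate the factors of a multivariate convolution through the zero set of its transform.

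The closest identification result is that of Gassiat et al. (2022). They recover a signal observed with unknown noise that is independent across known blocks of coordinates. Their condition on the signal is, in two dimensions, the absence of what we call null pairs along the coordinate axes. Here the directions are unknown, and the null pairs are the objects to be estimated.

Removing a latent distribution by a suitable moment function is the principle of functional differencing (Bonhomme, 2012). In partially linear models, Mackey et al. (2018) and Jin et al. (2025) use independent non-normal errors to remove the effect of a preliminary non-parametric estimate up to a finite order. The moments used here remove the frontier exactly.

## 3 Non-parametric Estimation of Directions

### 3.1 The Model

**Assumption 3.1.** *The observations $W_1,\dots,W_n$ are independent copies of*
$$
W=F-\sum_{k=1}^K\xi_kd_k+\varepsilon, \tag{3.1}
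$$
*where $F,\xi_1,\dots,\xi_K,\varepsilon$ are mutually independent, $F\in\Psi^\partial$ almost surely, and $d_1,\dots,d_K$ are distinct elements of $\mathbb D$. Each $\xi_k$ is non-negative and non-degenerate, and has $0$ in its support.*

**Assumption 3.2.** *$Ee^{c|F|}$ and $Ee^{c|\varepsilon|}$ are finite for all $c>0$.*

The leading case is $K=1$. If in addition $\varepsilon=0$, then $\xi_1=\delta(W\mid d_1,\Psi)$. Taking $K>1$ allows, for instance, separate input and output inefficiencies. We do not require $K\le r$.

Write $U=\mathbf 1'W$, and define
$$
M_k(s)=Ee^{-s\xi_k},\qquad \lambda=\sup\{c\ge0\mid Ee^{c\xi_k}<\infty\text{ for all }k\},\qquad \mathbb H=\{s\in\mathbb C\mid \operatorname{Re}s>-\lambda/2\}.
$$
If $\lambda=\infty$, then $\mathbb H=\mathbb C$. Each $M_k$ is analytic on $\mathbb H$. Its zeros there are isolated and non-real, and occur in conjugate pairs. For $s\in\mathbb H$, the variable $U^je^{sU}$ has a finite second moment for every $j\ge0$.

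For a random vector $V$, put
$$
m^V(e,s;\tau)=E\exp\big(s\mathbf 1'V+\mathrm i\,\tau'P_eV\big),\qquad \tau\in\mathcal Z. \tag{3.2}
$$
Call $(e,s)\in\mathbb D\times\mathbb H$ a *null pair* of $V$ if $m^V(e,s;\tau)=0$ for all $\tau\in\mathcal Z$.

**Assumption 3.3.** *The noise $\varepsilon$ has no null pair.*

**Assumption 3.4.** *Each $M_k$ has a zero in $\mathbb H$.*

Given Assumption 3.2, Assumption 3.3 holds in each of the following cases.

* *Normal noise with any covariance matrix, including zero.* The transform (3.2) never vanishes.
* *Elliptical noise with any radial distribution and a positive definite scatter matrix $\Sigma$.* After centering, $m^\varepsilon=\kappa(t'\Sigma t)$, where $t=s\mathbf 1+\mathrm iP_e'\tau$ and $\kappa$ is entire with $\kappa(0)=1$. The polynomial $\tau\mapsto t'\Sigma t$ is non-constant, so its range is not contained in the discrete zero set of $\kappa$.
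* *Independent errors in the $r$ variables with arbitrary distributions, when $\mathbb D$ contains no coordinate vector.* Then $m^\varepsilon$ is a product of $r$ moment generating functions. As $\tau$ varies, the argument of each runs over a vertical line, so no factor vanishes identically.

In the last case, and repeatedly below, we use the fact that a product of non-zero real-analytic functions on $\mathcal Z$ is non-zero. For the same reason, independent sums of such noises satisfy Assumption 3.3.

Call $\xi\ge0$ *light-tailed* if $E\exp(\xi^{1+a})<\infty$ for some $a>0$. Bounded, half-normal and truncated normal variables are light-tailed. The next lemma shows that Assumption 3.4 is automatic when all the $\xi_k$ are light-tailed.

**Lemma 3.1.** *A light-tailed distribution on $[0,\infty)$ with $0$ in its support is determined, among such distributions, by the zeros of its Laplace transform and their multiplicities. If it is non-degenerate, there is at least one zero.*

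*Proof.* Since $|s|\xi\le\xi^{1+a}+|s|^{1+1/a}$, the transform $M$ is entire of finite order. For $s,\eta>0$ we have $e^{-s\eta}\Pr(\xi\le\eta)\le M(s)\le1$. Hence $\log M(s)=o(s)$ as $s\to+\infty$.

If two such transforms have the same zeros, Hadamard's factorization theorem shows that their ratio is $e^{Q}$ for a polynomial $Q$ with $Q(0)=0$. This polynomial is $o(s)$ on the positive axis, so it vanishes. The last claim follows by comparison with the point mass at $0$, whose transform has no zeros. ∎

### 3.2 Identification

**Lemma 3.2.** *Under Assumptions 3.1–3.3, the null pairs of $W$ are exactly the pairs $(d_k,s_0)$ with $s_0\in\mathbb H$ and $M_k(s_0)=0$.*

*Let $\theta_0=(d_k,s_0)$ be such a pair, and let $\nu$ be the multiplicity of $s_0$. For $\theta=\theta_0+(h,\sigma)\in\mathbb A\times\mathbb H$,*
$$
m^W(\theta;\tau)=(\sigma-\mathrm i\tau'h)^\nu\,G(\theta;\tau), \tag{3.3}
$$
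*where $G$ is smooth and $G(\theta_0;\cdot)$ is not identically zero.*

*Proof.* We first show that $F$ has no null pair. Fix $(e,s)\in\mathbb D\times\mathbb H$. Two distinct points with the same image under $P_e$ differ by a multiple of $e$, so by (2.2) they cannot both lie in $\Psi^\partial$. Thus $P_e$ is injective on $\Psi^\partial$.

Let $\mu(dw)=\exp(s\mathbf 1'w)\Pr(F\in dw)$. This finite complex measure is non-zero, because its density never vanishes. By inner regularity, $\mu(B)\ne0$ for some compact $B\subset\Psi^\partial$. By injectivity, the image of $\mu$ under $P_e$ gives mass $\mu(B)$ to $P_eB$. The Fourier transform of this image measure is $m^F(e,s;\cdot)$, which is therefore not identically zero.

Next, independence and $P_ed_k=d_k-e$ give
$$
m^W(e,s;\tau)=m^F(e,s;\tau)\,m^\varepsilon(e,s;\tau)\prod_{k=1}^KM_k\big(s-\mathrm i\tau'(e-d_k)\big). \tag{3.4}
$$
All factors are real-analytic in $\tau$, so the product vanishes identically only if one factor does. The first two do not. If $e\ne d_k$, the argument of $M_k$ runs over a vertical line, on which $M_k$ cannot vanish identically. If $e=d_k$, that factor is the constant $M_k(s)$. This proves the first claim.

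For (3.3), write $M_k(s)=(s-s_0)^\nu\widetilde M_k(s)$ with $\widetilde M_k(s_0)\ne0$, and substitute in (3.4). Since $d_l\ne d_k$ for $l\neq k$, none of the remaining factors vanishes identically at $\theta_0$. ∎

**Theorem 3.1.** *Among models satisfying Assumptions 3.1–3.4, the distribution of $W$ determines $K$ and $\{d_1,\dots,d_K\}$.*

*Among those in which all $\xi_k$ are light-tailed, it also determines the distribution of each $\xi_k$.*

*Among those in which, in addition, $F$ is bounded and $\varepsilon\sim N(0,\Sigma)$, it determines $\Sigma$ and the distribution of $F$.*

*Proof.* The distribution of $W$ determines $\lambda=\sup\{c\ge0\mid Ee^{-cU}<\infty\}$, and hence $\mathbb H$ and the set of null pairs. The first claim follows from Lemma 3.2 and Assumption 3.4.

By (3.3), the multiplicity $\nu$ is the least $j$ for which $\partial_s^jm^W(\theta_0;\cdot)$ is not identically zero. Under light tails $\mathbb H=\mathbb C$, so all zeros of $M_k$ and their multiplicities are determined. Lemma 3.1 gives the second claim.

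Dividing moment generating functions now determines the distribution of $F+\varepsilon$. If $F$ is bounded and $\varepsilon$ is normal, then $c^{-2}\log Ee^{ct'(F+\varepsilon)}\to t'\Sigma t/2$ as $c\to\infty$. This determines $\Sigma$, and a second division determines the distribution of $F$. ∎

The last claim identifies the part of the frontier on which efficient plans lie. Note also that a change of units multiplies every term of (3.1) by the same diagonal matrix. Up to normalization, the identified directions therefore change with the data, as Simar, Vanhems and Wilson (2011) point out that a direction must.

### 3.3 The Estimator

Let $\gamma$ be the standard normal distribution on $\mathcal Z$. Let $\mathcal H$ be the space of complex functions in $L^2(\gamma)$, regarded as a real Hilbert space with inner product $\operatorname{Re}\int f_1\overline{f_2}\,d\gamma$. For $\theta=(e,s)$ and $j\ge0$, define $\psi_j(w;\theta)\in\mathcal H$ by
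$$
\psi_j(w;\theta)(\tau)=u^j\exp(su+\mathrm i\tau'P_ew).
$$
Put $m_j(\theta)=E\psi_j(W;\theta)=\partial_s^jm^W(\theta;\cdot)$ and $\widehat m_j(\theta)=n^{-1}\sum_i\psi_j(W_i;\theta)$. The norm of $\widehat m_j$ has the closed form
$$
\|\widehat m_j(e,s)\|^2=\frac1{n^2}\sum_{i,l=1}^n(U_iU_l)^j\exp\Big(sU_i+\bar sU_l-\tfrac12|P_e(W_i-W_l)|^2\Big). \tag{3.5}
$$

Fix a compact search region $\mathcal C\subset\mathbb H\cap\{\operatorname{Im}s\ge0\}$, and proceed as follows, making all selections measurably.

**[1]** From $\{\theta\in\mathbb D\times\mathcal C:\|\widehat m_0(\theta)\|\le n^{-1/4}\}$, select a maximal set of points $\widetilde\theta$ whose mutual distances exceed $1/\log n$.

**[2]** For each $\widetilde\theta$, let $\widehat\nu$ be the least $j\ge1$ with $\|\widehat m_j(\widetilde\theta)\|>1/\log n$. Set $\widehat\nu=1$ if there is none.

**[3]** Let $\widehat\theta=(\widehat e,\widehat s)$ minimize $\|\widehat m_{\widehat\nu-1}(\theta)\|$ over $\theta\in\mathbb A\times\mathbb C$ with $|\theta-\widetilde\theta|\le1/\log n$.

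**[4]** Form groups by linking estimates whose values of $\widehat e$ are within $1/\log n$ of each other. Report the average of $\widehat e$ in each group.

Each search is over $r+1$ real parameters.

## 4 Asymptotic Distribution Theory

For a null pair $\theta_0$ of multiplicity $\nu$, define the real-linear map $J:\mathcal Z\times\mathbb C\to\mathcal H$ by
$$
J(h,\sigma)(\tau)=(\sigma-\mathrm i\tau'h)\,m_\nu(\theta_0)(\tau). \tag{4.1}
$$
Differentiating $\psi_{\nu-1}$ shows that $J$ is the derivative of $m_{\nu-1}$ at $\theta_0$. By (3.3), $m_\nu(\theta_0)=\nu!\,G(\theta_0;\cdot)$ is non-zero on an open set. Hence $J$ is injective, and we may put $J^+=(J^*J)^{-1}J^*$.

To describe local uniformity, call a sequence of distributions *stable* if it is generated by $V_n-\sum_k\xi_kd_{k,n}$, where

* the $\xi_k$ are as in (3.1), and $V_n$ is independent of them;
* $d_{k,n}\in\mathbb D$ and $d_{k,n}\to d_k$;
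* $V_n$ converges in distribution to $F+\varepsilon$, and $\sup_nEe^{c|V_n|}<\infty$ for all $c$.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold, with any $r\ge2$.*

*(i) With probability tending to one, the algorithm returns exactly one estimate $\widehat\theta$ for each null pair $\theta_0\in\mathbb D\times\mathcal C$ and no others. It returns exactly one group, with average $\widehat d_k$, for each $k$ such that $M_k$ has a zero in $\mathcal C$.*

*(ii) For each of these null pairs,*
$$
\sqrt n\,(\widehat\theta-\theta_0)=-\frac1{\sqrt n}\sum_{i=1}^nJ^+\psi_{\nu-1}(W_i;\theta_0)+o_p(1). \tag{4.2}
$$
*The estimates are therefore jointly asymptotically normal, and in particular*
$$
\sqrt n\,(\widehat d_k-d_k)\xrightarrow{\mathcal L}N(0,\mathcal V_k). \tag{4.3}
$$

*(iii) If $W$ has a Lebesgue density, then $\mathcal V_k$ is non-singular on $\mathcal Z$.*

*(iv) Part (i) and (4.3) remain valid along every stable sequence, with $d_{k,n}$ in place of $d_k$.*

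*Proof.* On a compact subset of $\mathbb A\times\mathbb H$, each derivative $\partial^\alpha_\theta\psi_j(W;\theta)$ is bounded in norm by $C|U|^{j+|\alpha|}e^{U\operatorname{Re}s}$. The supremum of this bound over the compact set has a finite moment of some order greater than two. Hence $E\|\partial^\alpha(\widehat m_j-m_j)(\theta)\|^2=O(1/n)$, locally uniformly in $\theta$.

On a ball, Sobolev's inequality bounds the squared supremum of a function by the integrated squares of finitely many of its derivatives. The same holds for $\mathcal H$-valued functions, by summing over an orthonormal basis. Therefore, on every compact subset of $\mathbb A\times\mathbb H$,
$$
\sup_\theta\|\partial^\alpha(\widehat m_j-m_j)(\theta)\|=O_p(n^{-1/2})\quad\text{for each }j\text{ and }\alpha. \tag{4.4}
$$
The assertions below about the algorithm hold with probability tending to one.

*Steps [1] and [2].* There are finitely many null pairs in $\mathbb D\times\mathcal C$. Fix one, $\theta_0$. There is a ball $B\subset\mathcal Z$ on which $|G(\theta;\tau)|$ is bounded away from zero for all $\theta$ near $\theta_0$. The expression $(\int_B|\sigma-\mathrm i\tau'h|^{2\nu}d\gamma)^{1/(2\nu)}$ is a norm in $(h,\sigma)$. So (3.3) gives
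$$
\|m_0(\theta)\|\ge c\,|\theta-\theta_0|^\nu\quad\text{near }\theta_0, \tag{4.5}
$$
for some $c>0$. Outside neighborhoods of the null pairs, $\|m_0\|$ is bounded away from zero on $\mathbb D\times\mathcal C$.

By (4.4), the set in step [1] contains every null pair in $\mathbb D\times\mathcal C$, and $\|m_0\|\le2n^{-1/4}$ on that set. By (4.5), each of its points is within $O(n^{-1/(4\nu)})$ of a null pair of multiplicity $\nu$. These distances are $o(1/\log n)$. Step [1] thus selects exactly one point $\widetilde\theta$ near each null pair, and no others.

For $j<\nu$ we have $m_j(\theta_0)=0$, so $\|\widehat m_j(\widetilde\theta)\|=O_p(n^{-1/(4\nu)})$. On the other hand, $\|\widehat m_\nu(\widetilde\theta)\|\to\|m_\nu(\theta_0)\|>0$ in probability. Hence $\widehat\nu=\nu$.

*Steps [3] and [4].* Put $T_n=\widehat m_{\nu-1}(\theta_0)$, which is $O_p(n^{-1/2})$. By Taylor's theorem and (4.4), uniformly for $|v|\le2/\log n$,
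$$
\widehat m_{\nu-1}(\theta_0+v)=T_n+Jv+o_p(1)\,|v|.
$$
Let $\widehat v=\widehat\theta-\theta_0$ and $v^*=-J^+T_n$. Both $\theta_0$ and $\theta_0+v^*$ are feasible in step [3]. Comparison with $\theta_0$ and injectivity of $J$ give $\widehat v=O_p(n^{-1/2})$. Comparison with $\theta_0+v^*$ then gives
$$
\|T_n+J\widehat v\|\le\|T_n+Jv^*\|+o_p(n^{-1/2}).
$$
Since $T_n+Jv^*$ is orthogonal to the range of $J$,
$$
\|J(\widehat v-v^*)\|^2=\|T_n+J\widehat v\|^2-\|T_n+Jv^*\|^2=o_p(1/n).
$$
This is (4.2). The $d_k$ are distinct, so step [4] forms the correct groups. The summands in (4.2) have mean zero and finite variance, and the central limit theorem completes (i) and (ii).

*Part (iii).* Fix a non-zero $v\in\mathcal Z$. Up to a non-zero constant, the influence function of $v'\widehat d_k$ is
$$
\sum_{s}\operatorname{Re}\big[u^{\nu_s-1}e^{su}\,b_s(P_{d_k}w)\big],\qquad b_s(z)=\int e^{\mathrm i\tau'z}\,\overline{(J_sa_s)(\tau)}\,\gamma(d\tau). \tag{4.6}
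$$
The sum is over the zeros of $M_k$ in $\mathcal C$, and $a_s=(J_s^*J_s)^{-1}(v,0)\ne0$. Each $b_s$ is real-analytic, and is non-zero by uniqueness of Fourier transforms.

The zeros in the sum and their conjugates are all distinct. The functions $u^{\nu_s-1}e^{su}$ and their conjugates are therefore linearly independent. So (4.6) is a non-zero real-analytic function of $w$, and its zero set is Lebesgue null. Its variance is consequently positive.

*Part (iv).* Along a stable sequence, the moment bounds used for (4.4) are uniform in $n$. Weak convergence and uniform integrability show that the functions $m_j$ and their derivatives converge locally uniformly to those of the limiting model.

The factorization (3.3) holds around $(d_{k,n},s_0)$, with a function $G_n$ that converges locally uniformly to $G$. Thus (4.5) holds around $(d_{k,n},s_0)$ with a constant and a neighborhood size that do not depend on $n$, and the maps (4.1) converge. The preceding argument now applies, with Lyapunov's central limit theorem at the end. ∎

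Under Assumption 3.4, a sufficiently large $\mathcal C$ captures all $K$ directions. If the $\xi_k$ are light-tailed and $K$ is known, the region can be chosen from the data. Put
$$
\mathcal C_R=\{s\mid |s|\le R,\ \operatorname{Im}s\ge0\},
$$
and use the least positive integer $R\le n$ that yields $K$ groups. By Lemma 3.1 and part (i), this integer equals a fixed value with probability tending to one. Hence (4.3) holds without further knowledge of the technology or of any of the distributions in (3.1).

We next ask whether a different method could succeed without a zero in $\mathbb H$. Call a compact set $S\subset\mathbb R^r$ *non-analytic* if no non-zero entire function on $\mathbb C^r$ vanishes on $S$. A convex frontier containing such a set is given in Section 6.

Consider the following submodel, in which $K=1$ and subscripts are dropped.

* The noise is $N(0,\Sigma)$, with $\Sigma$ known and positive definite.
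* The efficient plan $F$ lies in a known, compact, non-analytic set $S\subset\Psi^\partial$.
* Inefficiency has a known density $g$, has $0$ in its support, and satisfies
$$
\lim_{t\to\infty}t^{-1}\log\Pr(t\le\xi\le t+1)=-\lambda,\qquad 0<\lambda<\infty. \tag{4.7}
$$

Only $d$ and the distribution $\mu$ of $F$ are unknown. The direction is identified, because the interior of $\{t\in\mathbb R^r\mid Ee^{t'W}<\infty\}$ is $\{t\mid t'd>-\lambda\}$.

Say that the direction is *$\sqrt n$-estimable at $(d,\mu)$* if some estimator makes $\sqrt n(\widehat d-d_n)$ bounded in probability whenever $d_n\to d$ and $\mu_n\to\mu$ in total variation. Define
$$
\zeta=\sup\{\operatorname{Re}s\mid M(s)=0,\ \operatorname{Re}s>-\lambda\},
$$
with $\zeta=-\lambda$ if there is no such zero.

**Theorem 4.2.** *In this submodel, let $d$ be interior to $\mathbb D$ relative to $\mathbb A$, and let $\mu$ have support $S$. The direction is $\sqrt n$-estimable at $(d,\mu)$ if $\zeta>-\lambda/2$. It is not $\sqrt n$-estimable if $\zeta<-\lambda/2$.*

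The negative part is a zero-information argument of the kind used by Chamberlain (2010). It rests on the following theorem of Nyman (1950); see also Borichev and Hedenmalm (1995). *Let $g_0\in L^1(0,\infty)$ have $0$ in its support, and suppose its Laplace transform has no zero with $\operatorname{Re}s\ge0$. Then the right translates of $g_0$ span a dense subspace of $L^1(0,\infty)$.*

*Proof.* The first claim follows from Theorem 4.1(iv). For the second, choose $c$ with $\lambda/2<c<-\zeta$, and note that $c<\lambda$. We first show that
$$
\big\{E[b(F)\mid W]\ :\ b\text{ bounded},\ Eb(F)=0\big\} \tag{4.8}
$$
is dense among the square-integrable, mean-zero functions of $W$.

Let $\chi(W)$ be such a function, orthogonal to (4.8). Then $E[\chi(W)\mid F]=0$. Write $f$ and $f_\varepsilon$ for the densities of $W$ and $\varepsilon$, and put $\pi(t)=\Pr(t\le\xi\le t+1)$. Since $F$ is bounded, restricting $\xi$ to $[t,t+1]$ gives
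$$
f(v-td)\ge C^{-1}\pi(t)f_\varepsilon(v)e^{-C|v|},\qquad v\in\mathbb R^r,\ t\ge0.
$$
Define $\chi_\varepsilon(w)=\int\chi(v)f_\varepsilon(v-w)\,dv$. For $w$ in a bounded subset of $\mathbb C^r$, we have $|f_\varepsilon(v-w)|\le Cf_\varepsilon(v)e^{C|v|}$. The Cauchy–Schwarz inequality then yields
$$
|\chi_\varepsilon(w-td)|^2\le E\chi(W)^2\int\frac{|f_\varepsilon(v-w)|^2}{f(v-td)}\,dv\le\frac{C}{\pi(t)}.
$$
Use this bound and (4.7) for large $t$. For bounded $t$, use the bound at $t=0$ on a larger set of $w$, noting that $\pi(0)>0$. We obtain
$$
|\chi_\varepsilon(w-td)|\le Ce^{ct}\quad\text{for all }t\ge0, \tag{4.9}
$$
locally uniformly in $w$.

Since $Ee^{c\xi}<\infty$, both $\chi_\varepsilon$ and $\Lambda(w)=E\chi_\varepsilon(w-\xi d)$ are entire. Moreover, $\Lambda(F)=E[\chi(W)\mid F]=0$ almost surely. Thus $\Lambda$ vanishes on $S$, and so vanishes identically.

The function $g_0(t)=e^{ct}g(t)$ has Laplace transform $M(s-c)$, and satisfies the hypotheses of Nyman's theorem. For real $w$, the function $t\mapsto e^{-ct}\chi_\varepsilon(w-td)$ is bounded on $(0,\infty)$ by (4.9). Its integral against $g_0(t-a)$ equals $e^{-ca}\Lambda(w-ad)=0$ for every $a\ge0$. It therefore vanishes, and continuity gives $\chi_\varepsilon(w)=0$. Hence the Laplace transform of $\chi f_\varepsilon$ is identically zero, and $\chi=0$ almost everywhere. This proves that (4.8) is dense.

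Now take $h\in\mathcal Z$ and a bounded, mean-zero $b$. Consider the path with direction $d+\eta h$ and frontier distribution $(1+\eta b)\mu$. For the full data $(F,\xi,W)$, this path is differentiable in quadratic mean at $\eta=0$, with score $b(F)-\xi h'\Sigma^{-1}\varepsilon$. Differentiability in quadratic mean passes to any statistic, whose score is the conditional expectation of the full score (Bickel et al., 1993, Appendix A.5). The score for $W$ is thus
$$
\ell=E[b(F)\mid W]-E[\xi h'\Sigma^{-1}\varepsilon\mid W].
$$
Whatever $h$ is, density of (4.8) lets us choose $b$ so that $E\ell^2\le1/16$.

Take $\eta=n^{-1/2}$, and call the resulting density $f_n$. Then $n\int(\sqrt{f_n}-\sqrt f)^2\to E\ell^2/4\le1/64$. The total variation distance between the two $n$-sample distributions is therefore eventually at most $1/4$.

Since $h$ is arbitrary, we may let $|h|=|h_n|\to\infty$ so slowly that this bound persists while $d_n=d+h_n/\sqrt n\to d$ and $\mu_n\to\mu$. Suppose $\sqrt n(\widehat d-d)$ is bounded in probability at $(d,\mu)$. Then the event $\{\sqrt n|\widehat d-d|<|h_n|/2\}$ has probability at least $3/4-o(1)$ at $(d_n,\mu_n)$. On that event, $\sqrt n|\widehat d-d_n|>|h_n|/2\to\infty$. ∎

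Finally, we ask how much precision is lost by ignoring the frontier. We consider a noise-free model with compact support, a smooth frontier and an inefficiency density that is positive at zero, as is usual in the theory of DEA.

**Assumption 4.1.** *$K=1$, $\varepsilon=0$, and $d$ is interior to $\mathbb D$ relative to $\mathbb A$. In addition:*

*(a) $F=Z+\phi(Z)d$, where $\phi$ is twice continuously differentiable on $\mathcal Z$.*

*(b) $Z$ has a compactly supported density $a$ on $\mathcal Z$, and $\sqrt a$ is continuously differentiable.*

*(c) $\xi$ has a compactly supported density $g$, with $g(0)>0$ and $\sqrt g$ continuously differentiable on $[0,\infty)$.*

*(d) All zeros of $M$ are simple.*

In the *known-frontier model*, the surface $\{z+\phi(z)d\mid z\in\mathcal Z\}$ is given as a set. The direction and the distributions of $F$ and $\xi$ are unknown. The Appendix shows that the efficient score for the direction in this model is
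$$
\widetilde\ell=(\xi-E\xi)\frac{\nabla a(Z)}{a(Z)}+\big(\nabla\phi(Z)-E\nabla\phi(Z)\big)\Big(1+\xi\frac{g'(\xi)}{g(\xi)}\Big), \tag{4.10}
$$
and that $\mathcal I=E\widetilde\ell\widetilde\ell'$ is non-singular on $\mathcal Z$. By the convolution theorem (van der Vaart, 1998, Theorem 25.20), no regular estimator in that model has asymptotic covariance below $\mathcal I^{-1}$.

To approach this bound, we weight our moment conditions optimally, following Hansen (1982) and Chamberlain (1987). Let $s_1,\dots,s_L$ be the zeros of $M$ in $\mathcal C_R$, and put $\vartheta=(d,s_1,\dots,s_L)$. Fix a sequence $\tau_1,\tau_2,\dots$ of distinct points that is dense in $\mathcal Z$. Let $\rho(w;\vartheta)$ collect the real and imaginary parts of $\exp(s_lu+\mathrm i\tau_j'P_dw)$ for $l\le L$ and $j\le N$.

Starting from the estimate $\widehat\vartheta$ of Section 3.3, compute
$$
\check\vartheta=\widehat\vartheta-(\widehat D'\widehat\Omega^{-1}\widehat D)^{-1}\widehat D'\widehat\Omega^{-1}\,\frac1n\sum_{i=1}^n\rho(W_i;\widehat\vartheta). \tag{4.11}
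$$
Here $\widehat D$ and $\widehat\Omega$ are the sample means of $\partial_\vartheta\rho$ and $\rho\rho'$ at $\widehat\vartheta$. Let $\check d$ be the direction component of $\check\vartheta$.

**Theorem 4.3.** *Let Assumptions 3.1 and 4.1 hold. If $\mathcal C_R$ contains a zero of $M$ and $N$ is sufficiently large, then $\check d$ is regular in the known-frontier model and $\sqrt n(\check d-d)\xrightarrow{\mathcal L}N(0,\mathcal V_{R,N})$. Moreover,*
$$
\lim_{R\to\infty}\lim_{N\to\infty}\mathcal V_{R,N}=\mathcal I^{-1}.
$$

The proof is in the Appendix. The estimator $\check d$ uses neither the frontier nor an estimate of it.

## 5 Inference

Inference about directions does not require resampling. For each $\widehat\theta$ in the $k$th group, let $\widehat J$ be (4.1) with $\widehat m_{\widehat\nu}(\widehat\theta)$ in place of $m_\nu(\theta_0)$. Let $\widehat\chi_i$ be the group average of the $\mathcal Z$-components of $-\widehat J^+\psi_{\widehat\nu-1}(W_i;\widehat\theta)$. By (4.4) and the moment bounds preceding it, $\widehat{\mathcal V}_k=n^{-1}\sum_i\widehat\chi_i\widehat\chi_i'$ is consistent for $\mathcal V_k$. Hence, if $W$ has a density,
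$$
n(\widehat d_k-d_k)'\,\widehat{\mathcal V}_k^{-1}(\widehat d_k-d_k)\xrightarrow{\mathcal L}\chi^2_{r-1}, \tag{5.1}
$$
where the inverse is taken on $\mathcal Z$.

This gives confidence ellipsoids and consistent tests of any specified direction. Step [3] does not constrain $\widehat e$ to $\mathbb D$, so (5.1) also holds when $d_k$ has zero components. In particular, the input, output and hyperbolic orientations become testable hypotheses.

The zeros also carry information about the amount of inefficiency.

**Corollary 5.1.** *Let Assumptions 3.1–3.3 hold with $K=1$. Suppose $\xi=\beta\xi^\circ$, where $\beta>0$ is unknown and $\xi^\circ$ has a known light-tailed distribution, such as the standard half-normal. Then the mean inefficiency vector $(E\xi)d$ has a $\sqrt n$-consistent, asymptotically normal estimator in every dimension.*

*Proof.* Let $s^\circ$ be a zero of least modulus of $Ee^{-s\xi^\circ}$, with $\operatorname{Im}s^\circ>0$. Then $s^\circ/\beta$ is a zero of least modulus of $M$, so it lies in the data-driven region $\mathcal C_R$ with probability tending to one.

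Among the estimated zeros whose argument is within $1/\log n$ of that of $s^\circ$, let $\widehat s$ have least modulus. With probability tending to one, this is the estimate of $s^\circ/\beta$. Apply (4.2) and the delta method to $(E\xi^\circ)\,|s^\circ|\,\widehat d/|\widehat s|$. ∎

An estimated direction can also be used in DEA. Let $\widehat\Psi$ be the convex, freely disposable hull of the observations, and write $\widehat\delta(w\mid e)=\delta(w\mid e,\widehat\Psi)$.

**Corollary 5.2.** *Let Assumptions 3.1 and 3.2 hold with $K=1$, $\varepsilon=0$, $\xi$ light-tailed, $d$ strictly positive and $r\ge4$. Suppose that*
$$
n^{2/(r+1)}\big(\widehat\delta(w\mid d)-\delta(w\mid d,\Psi)\big)
$$
*converges in distribution, as in Theorem 4.1 of Simar, Vanhems and Wilson (2011). Then the same limit holds with $\widehat\delta(w\mid\widehat d)$ in place of $\widehat\delta(w\mid d)$.*

*Proof.* For strictly positive $e$, free disposability makes $\widehat\delta(\cdot\mid e)$ Lipschitz with constant $1/\min_je_j$, and zero on the boundary of $\widehat\Psi$. With $t=\widehat\delta(w\mid d)$, the translation property gives
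$$
|\widehat\delta(w\mid e)-t|=|\widehat\delta(w+te\mid e)-\widehat\delta(w+td\mid e)|\le\frac{|t|\,|e-d|}{\min_je_j}.
$$
At $e=\widehat d$ this is $O_p(n^{-1/2})$, which is $o_p(n^{-2/(r+1)})$ when $r\ge4$. ∎

## 6 Illustrations

*Bounded inefficiency.* If $\xi$ is uniform on $[0,b]$, the zeros of $M$ are the non-zero integer multiples of $2\pi\mathrm i/b$. This is the example in the Introduction.

The density $g(t)=5(1-t)^4$ on $[0,1]$ satisfies parts (c) and (d) of Assumption 4.1. Indeed, $s^5M(s)$ is proportional to $e^{-s}-\sum_{j\le4}(-s)^j/j!$. The sum of this function and its derivative is $-s^4/24$, so it has no multiple zero other than $0$.

*Half-normal inefficiency.* The standard half-normal distribution has $M(s)=e^{s^2/2}\operatorname{erfc}(s/\sqrt2)$. Its zeros nearest the origin are approximately $-1.92\pm2.82\,\mathrm i$. At these zeros $E|e^{-s\xi}|^2$ is about $3\times10^3$. The asymptotic variances can therefore be large, even though the rate is parametric.

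*The threshold in Theorem 4.2.* A gamma distribution has $M(s)=(1+s/\lambda)^{-\alpha}$, which has no zeros. The direction is then not $\sqrt n$-estimable in the submodel of Theorem 4.2.

Now mix the unit exponential distribution with the gamma distribution of shape four and rate one, with weights $1-\omega$ and $\omega$, where $0<\omega<1$. Then $\lambda=1$, and
$$
M(s)=\frac{1-\omega}{1+s}+\frac{\omega}{(1+s)^4},\qquad \zeta=-1+\frac12\Big(\frac{\omega}{1-\omega}\Big)^{1/3}.
$$
The direction is $\sqrt n$-estimable for $\omega>1/2$ and is not for $\omega<1/2$.

*A convex, non-analytic frontier.* Let $\pi_1,\pi_2,\dots$ be distinct, strictly positive unit vectors converging to a strictly positive vector that is not in the sequence. Put $\Psi=\{w\mid\pi_j'w\le1\text{ for all }j\}$. Every boundary point has a strictly positive supporting normal, and so is efficient.

The part $S$ of the boundary with $|w|\le2$ contains a flat piece around each $\pi_j$. An entire function vanishing on $S$ therefore vanishes on infinitely many hyperplanes that meet the closed unit ball. The irreducible components of the zero set of a non-zero entire function are locally finite, so the function is zero.

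*Failure of identification.* The tail conditions in Theorem 3.1 and Assumption 3.4 cannot simply be dropped. Let $\Psi=\{w\in\mathbb R^2\mid w<0,\ w_1w_2\ge1\}$, and give $W$ a density proportional to $e^{w_1+w_2}$ on $\Psi$.

For any $d$ in the unit simplex, the density along each line parallel to $d$ that meets $\Psi$ is proportional to $e^u$ on a half-line. So $\delta(W\mid d,\Psi)$ is unit exponential and independent of the projection of $W$ on the frontier. Assumption 3.1 thus holds, with $K=1$ and $\varepsilon=0$, for every direction.

## 7 Conclusions

When inefficiency is independent of efficient plans, its direction is a feature of the data-generating process. Under the tail and noise conditions of Section 3, it is identified and can be estimated at the parametric rate, whatever the dimension and the shape of the technology. Theorem 4.2 shows that, for exponential tails, the dependence on zeros of the Laplace transform belongs to the problem itself. Theorem 4.3 shows that, in a smooth and bounded noise-free model, these zeros carry all the information that a known frontier would provide about the direction.

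The results have limits. Independence is a substantive assumption, and directions that vary with the efficient plan are covered only when a transformation such as the logarithm makes them constant. The limit theory holds for fixed inefficiency distributions. The thresholds in Section 3.3 were chosen for the proofs, and finite-sample performance has not been studied. The borderline case $\zeta=-\lambda/2$, and the optimal rate below it, remain open.

## A Appendix: Proof of Theorem 4.3

Write $L_0^2(\xi)$ and $L_0^2(Z)$ for the square-integrable, mean-zero functions of $\xi$ and of $Z$.

**Lemma A.1.** *Under parts (c) and (d) of Assumption 4.1, the functions $e^{-s\xi}$ with $M(s)=0$ span a dense subspace of complex $L^2_0(\xi)$.*

*Proof.* Let $b\in L_0^2(\xi)$ be such that $B(s)=\int b(t)g(t)e^{-st}dt$ vanishes at every zero of $M$. It suffices to show that $b=0$.

Since $B(0)=0$ and the zeros of $M$ are simple, $Q(s)=B(s)/(sM(s))$ is entire. An entire quotient of functions of exponential type is of exponential type (Levin, 1996).

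Let $[0,T]$ be the convex hull of the support of $g$. The function $sM(s)$ is the Laplace transform of the measure $\mu_g$ with an atom $g(0)$ at zero and density $g'$ on $(0,\infty)$. The support of $\mu_g$ also has convex hull $[0,T]$.

By the Riemann–Lebesgue lemma, $sM(s)\to g(0)>0$ as $|s|\to\infty$ on the imaginary axis. Since $bg\in L^2$, the function $B$ is square-integrable on that axis, and hence so is $Q$. By the Paley–Wiener theorem, $Q$ is the Laplace transform of a compactly supported function $\kappa\in L^2(\mathbb R)$. Thus $bg=\kappa*\mu_g$.

Titchmarsh's theorem states that convex hulls of supports add under convolution of non-zero, compactly supported measures. Since $bg$ is supported in $[0,T]$, the support of $\kappa$ lies in $\{0\}$. Hence $\kappa=0$ and $b=0$. ∎

*The information bound.* Use the coordinates $z=P_dw$ and $t=\phi(z)-u$. Change the direction to $d+h$, holding the distributions of $F$ and $\xi$ fixed. The observation then has coordinates
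$$
\Gamma_h(Z,\xi)=\big(Z-\xi h,\ \xi+\phi(Z-\xi h)-\phi(Z)\big).
$$
For small $h$, the map $\Gamma_h$ is a diffeomorphism on a fixed ball containing the support, and it preserves the sign of the last coordinate.

By the change-of-variables formula and Assumption 4.1, the square root of the resulting density on $\{t\ge0\}$ is continuously differentiable in $h$. Its derivative is bounded and supported in a fixed compact set. The path is therefore differentiable in quadratic mean. The velocity of $\Gamma_h$ at $h=0$ is $(-th,-t\,h'\nabla\phi(z))$, which gives the score $h'\ell$ with
$$
\ell=\xi\frac{\nabla a(Z)}{a(Z)}+\nabla\phi(Z)\Big(1+\xi\frac{g'(\xi)}{g(\xi)}\Big).
$$

The scores for the distributions of $F$ and $\xi$ span $L_0^2(Z)+L_0^2(\xi)$. Among mean-zero functions, the orthogonal complement of this space is $\mathcal T=L_0^2(Z)\otimes L_0^2(\xi)$. Both $\nabla a/a$ and $1+\xi g'/g$ have mean zero, so the projection of $\ell$ on $\mathcal T$ is (4.10).

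Suppose $h'\widetilde\ell=0$ for some $h\ne0$. Since $a$ has compact support, $h'\nabla a/a$ is not almost surely zero. Hence $t-E\xi=c(1+tg'(t)/g(t))$ on $\{g>0\}$, for some constant $c$. Letting $t\to0$ gives $c=-E\xi$, and then $g'/g=-1/E\xi$. A continuous $g$ with $g(0)>0$ satisfying this equation never reaches zero, contrary to compact support. So $\mathcal I$ is non-singular.

*The limit of the refined estimator.* Let $D=E\,\partial_\vartheta\rho$ and $\Omega=E\rho\rho'$ at the true parameter. The components of $\rho$ are linearly independent real-analytic functions and $W$ has a density, so $\Omega$ is non-singular.

The entries of $D(h,\sigma_1,\dots,\sigma_L)$ are the real and imaginary parts of $J_l(h,\sigma_l)(\tau_j)$, where $J_l$ is (4.1) for the zero $s_l$. Each $J_l$ is injective and takes values in the continuous functions. Since the $\tau_j$ are dense, $D$ has full column rank for large $N$.

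By Theorem 4.1, $\widehat\vartheta$ is $\sqrt n$-consistent. A Taylor expansion of (4.11) shows that $\check\vartheta$ is asymptotically linear, with influence function $-(D'\Omega^{-1}D)^{-1}D'\Omega^{-1}\rho$. By the Gauss–Markov theorem, the influence function of $\check d$ has the smallest covariance among all
$$
\chi=A\rho\quad\text{with}\quad AD=-[\,I\ \ 0\,], \tag{A.1}
$$
where $I$ is the identity on $\mathcal Z$. In particular, $\mathcal V_{R,N}$ is non-increasing in $N$.

*Comparison with the bound.* Since $U=\phi(Z)-\xi$, the linear combinations $A\rho$ are exactly the functions
$$
\chi=\operatorname{Re}\sum_{l\le L}\beta_l(Z)e^{-s_l\xi},\qquad \beta_l(z)=e^{s_l\phi(z)}\sum_{j\le N}c_{lj}e^{\mathrm i\tau_j'z}, \tag{A.2}
$$
with complex vector coefficients $c_{lj}$.

The moment conditions hold at $(d+h,s_1,\dots,s_L)$ when the true direction is $d+h$. Differentiating this identity shows that the direction block of $D$ is $-E\rho\ell'$. Perturbing $s_l$ by $\sigma$ changes the mean of $A\rho$ at the rate
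$$
\operatorname{Re}\big(\sigma E[U\beta_l(Z)e^{-s_l\xi}]\big)=\operatorname{Re}\big(\sigma M'(s_l)E\beta_l(Z)\big),
$$
and $M'(s_l)\ne0$. The constraint in (A.1) is therefore equivalent to
$$
E\chi\ell'=I\qquad\text{and}\qquad E\beta_l(Z)=0\ \text{ for all }l. \tag{A.3}
$$

Any such $\chi$ has components in $\mathcal T$. It is thus orthogonal to the nuisance scores and satisfies $E\chi\widetilde\ell'=I$. Le Cam's third lemma shows that $\check d$ is regular, and the Cauchy–Schwarz inequality gives $\mathcal V_{R,N}\ge\mathcal I^{-1}$.

Conversely, trigonometric polynomials with frequencies in $\{\tau_j\}$ are dense in $L^2(Z)$, by continuity and uniqueness of Fourier transforms. On the support of $Z$, the modulus of $e^{s_l\phi}$ is bounded above and away from zero. So the functions $\beta_l$ in (A.2), with $N$ unrestricted, are dense in $L^2(Z)$. Those with mean zero are then dense in $L_0^2(Z)$.

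By Lemma A.1, the efficient influence function $\mathcal I^{-1}\widetilde\ell$ is therefore an $L^2$ limit of functions $\chi_m$ of the form (A.2) with all $E\beta_l(Z)=0$. Zeros in the lower half-plane are accounted for by taking real parts.

Since $E\chi_m\ell'\to I$, the functions $(E\chi_m\ell')^{-1}\chi_m$ satisfy (A.3) for large $m$, and their covariances tend to $\mathcal I^{-1}$. Each of them is admissible in (A.1) for all sufficiently large $R$ and $N$. The minimality of $\mathcal V_{R,N}$ completes the proof. ∎
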